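# A short proof of adaptation for regularization operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Caponnetto and Yao that regularization methods tuned on a validation set attain the error bounds of the a-priori parameter choices. We also prove those a-priori bounds, for all the original parameters and with the original constants, together with universal consistency. The operator estimates reduce to one scalar inequality, valid for every smoothness exponent. The validation step reduces to one exponential moment.

## 1. Introduction

We reprove the results of Caponnetto and Yao [7] on regularization methods in semi-supervised regression. Their adaptation result has two parts: an error bound for a-priori choices of the parameter (Theorem 2), and its transfer to the choice made by validation (Theorem 3). We prove both, and the same argument gives universal consistency (Theorem 1). Only the spectral theorem for compact operators and elementary inequalities are assumed.

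Most of the difficulty lies in Theorem 2. The proof in [7] splits the error into five terms, passes through auxiliary least-squares estimators, and imports six propositions from [6]. Later analyses [5, 9, 10] compare powers of the empirical and population covariance operators. The usual tools for this are the Cordes inequality, operator monotonicity for small exponents, and a Lipschitz estimate for large ones (see [8, Appendix A]). Closest to ours is the work of Blanchard, Mathé and Mücke [4]. For targets in the hypothesis space, they replace operator monotonicity by a multiplicative Hilbert–Schmidt perturbation bound, and they factor the source function into a sublinear and a Lipschitz part.

Here we raise all eigenvalues below $\lambda$ to the level $\lambda$. One scalar inequality then compares every power that is needed, positive or negative (Proposition 1). This replaces all three operator inequalities. It needs no factorization, and no separate argument for large exponents or for targets outside the hypothesis space. The passage from scalars to Hilbert–Schmidt norms is the classical device of Birman and Solomyak [1]. The weighted norm in which we measure the perturbation is also standard (see [9]).

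For Theorem 3 we compare each candidate with one reference candidate, as Blanchard and Massart do in [3]. They then apply Bernstein's inequality and absorb the variance terms by convex duality. For the square loss both steps can be dropped, because the mean of the loss difference and the bound on its standard deviation have a common factor.

Section 2 states the a-priori results. Section 3 states the validation theorem and derives adaptation from it. The three theorems, numbered as in [7], are proved in Sections 4 and 5.

## 2. A-priori choices of the parameter

Let $\rho$ be a probability measure on $X\times Y$, where $Y\subset[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. Let $\mathcal H$ be the separable RKHS of a bounded Mercer kernel $K$, and put $\kappa=\sup_xK(x,x)$. We write $\|\cdot\|_\rho$ for the norm of $\mathcal L^2(X,\rho_X)$, and $f_{\mathcal H}$ for the projection of $f_\rho$ onto the closure of $\mathcal H$ in that space.

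If $S:\mathcal H\to\mathcal L^2(X,\rho_X)$ is the inclusion, the covariance and integral operators are
$$T=S^*S=\mathbb E\big[K_x\langle K_x,\cdot\rangle_{\mathcal H}\big],\qquad L_K=SS^*.$$
Both are positive, with trace at most $\kappa$.

The training set $\tilde{\mathbf z}$ consists of $m$ examples $(x_i,y_i)$ drawn from $\rho$ and $\tilde m-m\ge0$ unlabelled points $x_{m+1},\dots,x_{\tilde m}$ drawn from $\rho_X$, all independent. For $\lambda\in(0,\kappa]$ the estimator is
$$f_{\tilde{\mathbf z},\lambda}=G_\lambda(T_{\tilde{\mathbf x}})g_{\mathbf z},\qquad T_{\tilde{\mathbf x}}=\frac1{\tilde m}\sum_{i=1}^{\tilde m}K_{x_i}\langle K_{x_i},\cdot\rangle_{\mathcal H},\qquad g_{\mathbf z}=\frac1m\sum_{i=1}^my_iK_{x_i}.$$
The functions $G_\lambda:[0,\kappa]\to\mathbb R$ enter through the constants
$$A=\sup_{\lambda,\sigma}|(\sigma+\lambda)G_\lambda(\sigma)|,\qquad B_r=\sup_{0\le t\le r}\ \sup_{\lambda,\sigma}|1-\sigma G_\lambda(\sigma)|\,\sigma^t\lambda^{-t}.\tag{1}$$
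As in the proofs of [7], $A$ is finite throughout.

Put $\dot\lambda=\lambda/\kappa$ and $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$. The measure $\rho$ enters through
$$C_r=\kappa^r\|L_K^{-r}f_{\mathcal H}\|_\rho,\qquad D_s=1\vee\sup_{0<\dot\lambda\le1}\sqrt{\mathcal N(\lambda)\dot\lambda^s},$$
where $C_r=\infty$ if $f_{\mathcal H}\notin\operatorname{Im}L_K^r$. We write $|x|_+=x\vee0$.

**Theorem 1.** *Suppose that $B_{\bar r}<\infty$ for some $\bar r>0$. Let $\lambda_m\in(0,\kappa]$ satisfy $\lambda_m\to0$ and $\sqrt m\,\lambda_m\to\infty$. Then, for every $\rho$ and any numbers of unlabelled points, $\|f_{\tilde{\mathbf z},\lambda_m}-f_{\mathcal H}\|_\rho\to0$ in probability.*

**Theorem 2.** *Let $r>0$ and $s\in(0,1]$ be such that $B_r$, $C_r$ and $D_s$ are finite. Let $\alpha,t_1\ge0$ satisfy $\alpha+t_1\ge|1-2r|_+$, and put*
$$\theta=2r+s+t_1,\qquad t_2=|1-2r-2s-t_1|_+,$$
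$$E_r=C_r\big(30A+2(3+r)B_r+1\big)+9MA.$$
*Suppose that, for some $q\ge1$ and $\delta\in(0,1/2)$,*
$$\dot\lambda=q\left(\frac{4D_s\log\frac6\delta}{\sqrt m}\right)^{2/\theta}\le1,\qquad \tilde m\ge m\dot\lambda^{-\alpha}.\tag{2}$$
*Then, with probability greater than $1-2\delta$,*
$$\|f_{\tilde{\mathbf z},\lambda}-f_{\mathcal H}\|_\rho\le q^rE_r\left(\frac{4D_s\log\frac6\delta}{\sqrt m}\right)^{(2r-t_2)/\theta}.$$

Theorem 2 of [7] is the case $\alpha+t_1=|2-2r-s|_+$, which is admissible because $s\le1$. It has confidence $1-3\delta$ and the additional hypotheses $\lambda\le\|T\|$ and $\tilde m\ge4$. The weaker requirement on unlabelled data is a by-product of our proof, and we do not claim the resulting rates as new. The threshold $|1-2r|_+$ appears in [2] for conjugate gradients, and [10] obtains the rate $m^{-r/(2r+s)}$ without unlabelled data when $2r+s>1$.

## 3. Adaptation by validation

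Let $(x_i^{\mathrm v},y_i^{\mathrm v})$, $i=1,\dots,m^{\mathrm v}$, be i.i.d. from $\rho$ and independent of $\tilde{\mathbf z}$. Let $\Lambda_m\subset(0,\kappa]$ be finite, and let $\pi_M$ clip the values of a function to $[-M,M]$. The validated estimator is
$$f_{\mathbf z^{\rm tot}}=\pi_Mf_{\tilde{\mathbf z},\hat\lambda},\qquad \hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda_m}\sum_{i=1}^{m^{\mathrm v}}\big(\pi_Mf_{\tilde{\mathbf z},\lambda}(x_i^{\mathrm v})-y_i^{\mathrm v}\big)^2.$$

**Theorem 3.** *Let $\delta\in(0,1)$. Suppose that some fixed $\lambda_m\in\Lambda_m$ satisfies $\|f_{\tilde{\mathbf z},\lambda_m}-f_\rho\|_\rho\le\epsilon$ with probability greater than $1-\delta$. Then, with probability greater than $1-2\delta$,*
$$\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho\le\epsilon+6M\sqrt{\frac{\log(|\Lambda_m|/\delta)}{m^{\mathrm v}}},\tag{3}$$
*and in particular*
$$\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho^2\le2\epsilon^2+\frac{80M^2}{m^{\mathrm v}}\log\frac{2|\Lambda_m|}\delta.\tag{4}$$

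Inequality (4) is the bound of [7]. For the two corollaries we assume $f_{\mathcal H}=f_\rho$, which holds when $K$ is universal. We also fix $Q>1$ and take
$$\Lambda_m=\{\kappa,\kappa Q^{-1},\dots,\kappa Q^{1-|\Lambda_m|}\}.$$

**Corollary 1.** *Suppose that $B_{\bar r}<\infty$ for some $\bar r>0$, that $|\Lambda_m|\to\infty$, and that $m^{\mathrm v}/\log|\Lambda_m|\to\infty$. Then $\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho\to0$ in probability.*

*Proof.* The smallest grid point $\lambda_m\ge\kappa m^{-1/4}$ satisfies the hypotheses of Theorem 1. So for any fixed $\epsilon$ and $\delta$, Theorem 3 applies when $m$ is large. The last term of (3) tends to zero. □

**Corollary 2.** *Let $r,s,\alpha,t_1,t_2,\theta$ be as in Theorem 2. Let $m\ge2$ and $\delta\in(0,1/4)$, and suppose that*
$$\tilde m\ge m^{1+\alpha/\theta},\qquad m^{\mathrm v}\ge\frac m{\log m},\qquad 1+\frac1\theta\log_Qm\le|\Lambda_m|\le m.$$
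*Then, with probability greater than $1-4\delta$,*
$$\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho\le4(Q^rE_rD_s+3M)\log(6m/\delta)\;m^{-\frac{2r-t_2}{2\theta}}.\tag{5}$$
*If $t_1=0$ and $r+s\ge\frac12$, the power of $m$ is $m^{-r/(2r+s)}$, and every grid with $1+2\log_Qm\le|\Lambda_m|\le m$ is admissible.*

*Proof.* Put $w=4D_s\log(6/\delta)/\sqrt m$ and $\gamma=(2r-t_2)/\theta\le1$. The left side of (5) is at most $2M$, so we may assume $\gamma>0$. Note that
$$\epsilon:=Q^rE_rw^\gamma\le4Q^rE_rD_s\log(6/\delta)\,m^{-\gamma/2}.$$
Finiteness of $B_r$ gives $\kappa G_\lambda(\kappa)\to1$ as $\lambda\to0$, so $A\ge1$ and $E_r\ge9M$. Hence (5) is also trivial if $w>1$.

Otherwise $m^{-1/\theta}\le w^{2/\theta}\le1$, and the grid contains a point with $\dot\lambda=qw^{2/\theta}$ and $1\le q\le Q$. This point satisfies (2), because $m\dot\lambda^{-\alpha}\le m^{1+\alpha/\theta}$. By Theorem 2, we may apply Theorem 3 with this $\epsilon$ and with $2\delta$ in place of $\delta$. The last term of (3) is at most $6M\log(6m/\delta)m^{-1/2}$, and (5) follows. In the final assertion, $t_2=0$ and $\theta\ge\frac12$. □

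This contains Corollary 2 of [7]. There $\tilde m\ge m^{1+\eta}$ and $\alpha\le\frac\eta{1+\eta}(\theta+\alpha)$, that is, $\alpha/\theta\le\eta$. The coefficient $\eta/\alpha$ in the grid condition of [7] is therefore at least $1/\theta$. When $\alpha=0$ we read it as $1/\theta$, as the proof in [7] does.

## 4. Proofs of Theorems 1 and 2

We may assume $\kappa=1$. Indeed, replacing $K$, $\lambda$ and $G_\lambda(\sigma)$ by $K/\kappa$, $\dot\lambda$ and $\kappa G_\lambda(\kappa\sigma)$ changes neither the estimator nor the constants. For $\lambda\in(0,1]$, define by spectral calculus
$$U=T_{\tilde{\mathbf x}}\vee\lambda,\qquad V=T\vee\lambda.$$
Both operators have spectrum in $[\lambda,1]$. We write $\ell=\log(6/\delta)$, where $\delta\in(0,1)$.

**4.1.** We need two preliminary facts. The first is deterministic.

**Proposition 1.** *Let $k\ge\frac12$, and suppose that $\|V^{-1/2}(T-T_{\tilde{\mathbf x}})\|_{\rm HS}\le\lambda^k/2$. Then*
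$$\|U^{-p}V^p\|\le1+|p|\qquad\text{for all }p\in[-k,k].$$

*Proof.* Let $u,v\in[\lambda,1]$ and put $w=\sqrt{u/v}\vee\sqrt{v/u}$. Then $1\le w\le\lambda^{-1/2}$ and $w-1\le w-w^{-1}=|u-v|/\sqrt{uv}$. By the mean value theorem,
$$\big|(v/u)^p-1\big|\le w^{2|p|}-1\le2|p|\,w^{2k-1}(w-1)\le2|p|\,\lambda^{-k}\,\frac{|u-v|}{\sqrt v}.\tag{6}$$

Choose orthonormal bases of $\mathcal H$ with $T_{\tilde{\mathbf x}}e_i=\sigma_ie_i$ and $T\phi_j=\tau_j\phi_j$. With $u_i=\sigma_i\vee\lambda$ and $v_j=\tau_j\vee\lambda$,
$$\begin{aligned}
\langle e_i,(U^{-p}V^p-I)\phi_j\rangle&=\big((v_j/u_i)^p-1\big)\langle e_i,\phi_j\rangle,\\
\langle V^{-1/2}(T-T_{\tilde{\mathbf x}})e_i,\phi_j\rangle&=\frac{\tau_j-\sigma_i}{\sqrt{v_j}}\,\langle e_i,\phi_j\rangle.
\end{aligned}$$
Compare these entries using (6) and $|u_i-v_j|\le|\sigma_i-\tau_j|$, and sum their squares. The result is $\|U^{-p}V^p-I\|_{\rm HS}\le2|p|\lambda^{-k}\cdot\lambda^k/2=|p|$. □

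The second fact is a form of the Pinelis–Sakhanenko inequality [12], which [7] quotes. For completeness we prove it, by the hyperbolic cosine method of [11, 12].

**Proposition 2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a real separable Hilbert space, with $\|\xi_1\|\le b$ and $2n\,\mathbb E\|\xi_1\|^2\le b^2$. Then, with probability greater than $1-\delta$,*
$$\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi_1\Big\|\le\frac{b\,\ell}n.$$

*Proof.* Take $b=1$. For vectors $u,v$, the two numbers $\|u\pm v\|^2$ lie between the two numbers $(\|u\|\pm\|v\|)^2$ and have the same sum. Since $t\mapsto\cosh\sqrt t$ is convex,
$$\tfrac12\big(\cosh\|u+v\|+\cosh\|u-v\|\big)\le\cosh\|u\|\,\cosh\|v\|.\tag{7}$$
Let $\zeta_i=\xi_i-\xi_i'$, where the $\xi_i'$ are independent copies. Each $\zeta_i$ is symmetric, with $\|\zeta_i\|\le2$ and $\mathbb E\|\zeta_i\|^2\le1/n$. We use Jensen's inequality, then (7) once for each summand, then $\cosh t\le1+t^2$ on $[0,2]$:
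$$\mathbb E\cosh\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le\mathbb E\cosh\Big\|\sum_i\zeta_i\Big\|\le\big(\mathbb E\cosh\|\zeta_1\|\big)^n\le\Big(1+\frac1n\Big)^n<3.$$
Since $\cosh\ell\ge3/\delta$, Markov's inequality gives the claim. □

**4.2.** Both theorems follow from a single error bound. It involves the quantities
$$\Delta_n=\ell\left(\frac1{n\sqrt\lambda}\vee2\sqrt{\frac{\mathcal N(\lambda)}n}\right),\qquad a_r(\lambda)=\lambda^r\big\|(L_K\vee\lambda)^{-r}f_{\mathcal H}\big\|_\rho,$$
which are finite without any assumption on $\rho$.

**Proposition 3.** *Let $r>0$ and $k=r\vee\frac12$. Suppose that $B_r<\infty$ and $\Delta_{\tilde m}\le\lambda^k/2$. Then, with probability greater than $1-2\delta$,*
$$\|f_{\tilde{\mathbf z},\lambda}-f_{\mathcal H}\|_\rho\le3AM\Delta_m+\big(1+4A+(3+2r)B_r\big)\,a_r(\lambda).\tag{8}$$

*Proof.* *Step 1: The two deviations.* Consider the random vector $M^{-1}yV^{-1/2}K_x$ and the random Hilbert–Schmidt operator $V^{-1/2}K_x\langle K_x,\cdot\rangle_{\mathcal H}$. Both have norm at most $\|V^{-1/2}K_x\|_{\mathcal H}\le\lambda^{-1/2}$, and
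$$\mathbb E\|V^{-1/2}K_x\|_{\mathcal H}^2=\operatorname{Tr}(TV^{-1})\le2\mathcal N(\lambda).$$
Also $\mathbb E[yK_x]=S^*f_\rho=S^*f_{\mathcal H}$. Apply Proposition 2 with $b=\lambda^{-1/2}\vee2\sqrt{n\mathcal N(\lambda)}$, for $n=m$ and $n=\tilde m$ respectively. With probability greater than $1-2\delta$,
$$\|V^{-1/2}(g_{\mathbf z}-S^*f_{\mathcal H})\|_{\mathcal H}\le M\Delta_m,\qquad\|V^{-1/2}(T-T_{\tilde{\mathbf x}})\|_{\rm HS}\le\lambda^k/2.\tag{9}$$
We work on this event, where Proposition 1 applies.

*Step 2: The approximant.* Put $h=V^{-1}S^*f_{\mathcal H}$ and $a=a_r(\lambda)$. We claim that
$$\|f_{\mathcal H}-Sh\|_\rho\le a,\qquad\|V^{1/2-r}h\|_{\mathcal H}\le\lambda^{-r}a,\qquad\|h\|_{\mathcal H}\le\lambda^{-k}a.\tag{10}$$
Recall that $\varphi(T)S^*=S^*\varphi(L_K)$ for bounded $\varphi$. Moreover $\|V^{-1/2}S^*\|=\|SV^{-1/2}\|\le1$, because $T\le V$. The first bound in (10) now follows from $0\le1-\sigma/(\sigma\vee\lambda)\le\lambda^r(\sigma\vee\lambda)^{-r}$. The second follows from $V^{1/2-r}h=V^{-1/2}S^*(L_K\vee\lambda)^{-r}f_{\mathcal H}$. The third follows from the second and $\|V^{r-1/2}\|\le\lambda^{r-k}$.

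The residual of $h$ in the empirical equation is
$$d:=g_{\mathbf z}-T_{\tilde{\mathbf x}}h=(g_{\mathbf z}-S^*f_{\mathcal H})+S^*(f_{\mathcal H}-Sh)+(T-T_{\tilde{\mathbf x}})h.$$
By (9) and (10), $\|V^{-1/2}d\|_{\mathcal H}\le M\Delta_m+\frac32a$.

*Step 3: The estimator.* Write $f=f_{\tilde{\mathbf z},\lambda}$, $G=G_\lambda(T_{\tilde{\mathbf x}})$ and $R=I-GT_{\tilde{\mathbf x}}$, so that $f-h=Gd-Rh$. Since $G$ and $R$ commute with $U$,
$$U^{1/2}(f-h)=(GU)\,(U^{-1/2}V^{1/2})\,V^{-1/2}d-(RU^r)\,(U^{1/2-r}V^{r-1/2})\,V^{1/2-r}h.$$
By (1), $\|GU\|\le A$. Taking $t=0$ and $t=r$ in (1) gives $\|RU^r\|\le B_r\lambda^r$. Proposition 1, with $p=\frac12$ and $p=r-\frac12$, therefore yields
$$\|U^{1/2}(f-h)\|_{\mathcal H}\le\tfrac32A\big(M\Delta_m+\tfrac32a\big)+\big(\tfrac32+r\big)B_ra.$$
Finally, $\|SU^{-1/2}\|\le\|V^{1/2}U^{-1/2}\|=\|U^{-1/2}V^{1/2}\|\le\frac32$. Hence
$$\|f-f_{\mathcal H}\|_\rho\le a+\tfrac32\|U^{1/2}(f-h)\|_{\mathcal H},$$
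and (8) follows. □

*Proof of Theorem 1.* Fix $\delta$ and take $r=\bar r\wedge\frac12$, so that $k=\frac12$ and $B_r<\infty$. Since $\mathcal N(\lambda)\le1/\lambda$, for $\lambda=\lambda_m$ and all large $m$ we have
$$\Delta_{\tilde m}\le\Delta_m\le\frac{2\ell}{\sqrt{m\lambda_m}}\le\frac{\sqrt{\lambda_m}}2.$$
So (8) applies, and its first term tends to zero. The functions $\lambda^r(\sigma\vee\lambda)^{-r}$ are bounded by $1$ and tend to zero with $\lambda$ at every $\sigma>0$. As $f_{\mathcal H}$ is orthogonal to $\ker S^*=\ker L_K$, dominated convergence gives $a_r(\lambda_m)\to0$. □

*Proof of Theorem 2.* Since $\mathcal N(\lambda)\le D_s^2\lambda^{-s}$ and $D_s,\ell\ge1$, for any $n$ and $c$ we have
$$\frac{4D_s\ell}{\sqrt n}\le\lambda^{c+s/2}\quad\Longrightarrow\quad\Delta_n\le\tfrac12\big(\lambda^{2c+s-1/2}\vee\lambda^c\big)=\tfrac12\lambda^{\,c-|1/2-c-s|_+}.$$
By (2), the premise holds for $n=m$ and $c=r+t_1/2$. Thus $\Delta_m\le\frac12\lambda^{r-t_2/2}$. It also holds for $n=\tilde m$ and $c=k$, because $r+(t_1+\alpha)/2\ge k$. Thus $\Delta_{\tilde m}\le\frac12\lambda^k$, and Proposition 3 applies.

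Since $a_r(\lambda)\le C_r\lambda^r$, the right side of (8) is at most $E_r\lambda^{r-t_2/2}$. It remains to substitute (2) and use $q^{r-t_2/2}\le q^r$. □

## 5. Proof of Theorem 3

Condition on a training set for which $\|f_{\tilde{\mathbf z},\lambda_m}-f_\rho\|_\rho\le\epsilon$. Put $f_0=\pi_Mf_{\tilde{\mathbf z},\lambda_m}$ and $a_0=\|f_0-f_\rho\|_\rho$. Since $|f_\rho|\le M$, clipping does not increase the error, and $a_0\le\epsilon$.

Let $f=\pi_Mf_{\tilde{\mathbf z},\lambda}$ be any candidate with error $a=\|f-f_\rho\|_\rho>a_0$. The loss difference
$$W=(f_0(x)-y)^2-(f(x)-y)^2=\big(f_0(x)-f(x)\big)\big(f_0(x)+f(x)-2y\big)$$
satisfies
$$|W|\le4M^2,\qquad\mathbb EW=-(a-a_0)(a+a_0),\qquad\mathbb EW^2\le16M^2(a+a_0)^2.$$
We cancel the common factor $a+a_0$ by choosing
$$t=\frac{a-a_0}{18M^2(a+a_0)}.$$
Then $|tW|\le\frac13$. For $|u|\le\frac13$ we have $e^u-1-u\le\frac{u^2}2\sum_{j\ge0}9^{-j}=\frac9{16}u^2$, and so
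$$\mathbb Ee^{tW}\le1-\frac{(a-a_0)^2}{18M^2}+\frac{(a-a_0)^2}{36M^2}\le\exp\left(-\frac{(a-a_0)^2}{36M^2}\right).$$

The candidate $f$ can be selected only if the values of $W$ on the validation set have a nonnegative sum. By Markov's inequality,
$$\mathbb P\big[\hat\lambda=\lambda\mid\tilde{\mathbf z}\big]\le\big(\mathbb Ee^{tW}\big)^{m^{\mathrm v}}\le\exp\left(-\frac{m^{\mathrm v}(a-a_0)^2}{36M^2}\right).$$
If $a$ exceeds the right side of (3), this is less than $\delta/|\Lambda_m|$. Summing over such $\lambda$, and adding the probability of the excluded training sets, proves (3). Squaring gives (4), since $2\cdot36\le80$. □
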